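# The profile likelihood of the regression function in Likelihood-based Imprecise Regression

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imprecise data; Likelihood inference; Least quantile of squares; Cube root asymptotics; Concave majorant; E-admissibility

## Abstract

Likelihood-based Imprecise Regression computes a confidence interval for a residual quantile of each regression function, and retains the functions whose intervals are undominated. We ask what happens when the same nonparametric likelihood is profiled directly for the function minimizing the quantile. We answer this for linear models with $d$ parameters, an intercept, bounded regressors, and independent errors with a regular symmetric unimodal density.

With $n$ precise observations, minus twice the log profile likelihood of the true function is of order $\log n$. Hence every fixed cutoff point gives asymptotic coverage 0. In one-way layouts, including the location problem, this statistic is asymptotically normal with mean $c_d\log n$ and variance $\frac d2\log n$, where
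$$c_d=\frac d6+4d\,\sin^3\!\Big(\frac13\arcsin\frac{d-1}{d}\Big).$$
This gives asymptotically exact confidence regions whose calibration involves no unknown quantity.

Imprecision can restore coverage. Suppose that the responses are recorded on randomly shifted grids of mesh $h$, and that the analysis allows incorrect observations with probability $\varepsilon$. Then the coverage at a fixed cutoff point tends to 0 if $n^{2/3}(h+\varepsilon)\to0$, and to 1 if $n^{2/3}(h+\varepsilon)\to\infty$.

## 1. Introduction

The method of least quantile of squares [17] describes a relationship by the center of the thinnest band containing a proportion $p$ of the data. It is very robust, but its uncertainty is hard to assess, because the estimator converges at rate $n^{-1/3}$ to a nonstandard limit [11]. One approach to such problems is subsampling or a modified bootstrap [8,5]. Another is the Likelihood-based Imprecise Regression (LIR) of Cattaneo and Wiencierz [6], which also applies to imprecise data (see also [7,21]).

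LIR uses the likelihood indirectly. The methodology of [6, Section 2] attaches a confidence region to any characteristic of a probability model. In [6] it is applied to the residual quantile of each function separately, and the functions are then compared by interval dominance. But the function minimizing the quantile is itself a characteristic of the model. Its confidence region is contained in the result of LIR, and corresponds to replacing interval dominance by E-admissibility (see for example [19]). Does this region cover the true function? We have not found the question in the literature.

Earlier results point in different directions. Empirical likelihood ratio statistics have tight limits for estimating equations, smooth or not [15,13], and for directionally differentiable functions of a finite-dimensional mean [14]. Tight limits also occur in some shape-constrained problems with slow rates [2,9]. On the other hand, statistics built from the concave majorant of a uniform empirical distribution function can be asymptotically normal with mean and variance of order $\log n$ [10].

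In the present paper, we show that the second behavior prevails, under the assumptions of Subsection 2.1. With precise data, the profile likelihood of the true function tends to 0 polynomially (Theorem 2). For one-way layouts we find the exponent and the fluctuations (Theorem 1); in the location problem the likelihood is $n^{-1/12+o_{\mathbb P}(1)}$. The main difficulty is that the width of the band is a nuisance parameter whose optimization changes the leading term. It behaves like the minimization in a branching random walk [3]. Finally, $n^{-2/3}$ is the critical amount of imprecision for restoring coverage (Theorem 3).

The paper is organized as follows. Section 2 contains the definitions and some general estimates. In Section 3 we solve an auxiliary problem about random signs. Sections 4 and 5 treat precise and imprecise data, respectively.

## 2. Profile likelihood of a regression function

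We use the framework of [6]. The precise data are $V_i=(X_i,Y_i)\in\mathcal X\times\mathbb R$, and we observe sets $V_i^*=A_i$. The possible observations are the sets $\{x\}\times I$, where $I$ is a compact interval, possibly a point. The model $\mathcal P_\varepsilon$ consists of all $P$ under which the pairs $(V_i,V_i^*)$ are independent and identically distributed with $P(V_i\in V_i^*)\ge1-\varepsilon$. We write $P(B)$ for $P(V_i\in B)$. The normalized likelihood is
$$lik(P)=\prod_{i=1}^n\frac{P_{V^*}\{A_i\}}{\hat P_{V^*}\{A_i\}},$$
where $\hat P_{V^*}$ is the empirical distribution of the observed sets.

Fix $p\in(0,1)$ and a set $\mathcal F$ of regression functions. Let $\overline B_{f,q}$ and $\underline B_{f,q}$ be the bands $\{|y-f(x)|\le q\}$ and $\{|y-f(x)|<q\}$. We call $q$ their width. Let $g(P)$ be the set of all $f\in\mathcal F$ such that, for some $q\ge0$,
$$P(\overline B_{f,q})\ge p\ge P(\underline B_{f',q})\quad\text{for all }f'\in\mathcal F.\tag{1}$$
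That is, $f$ has a residual $p$-quantile not exceeding the largest residual $p$-quantile of any competitor. The profile likelihood function and the confidence regions induced by $g$ are
$$lik_g(f)=\sup_{P\in\mathcal P_\varepsilon:\,f\in g(P)}lik(P),\qquad \mathcal G_{>\beta}=\{f\in\mathcal F:lik_g(f)>\beta\}.$$

### 2.1. Assumptions

The symbols $\mathbb P$ and $\mathbb E$ refer to the true distribution. Throughout the paper, $d$ and $p$ are fixed, the $V_i$ are independent and identically distributed, and the following holds.

* The set $\mathcal X\subset\mathbb R^d$ is bounded, and $\mathbb E(X_iX_i^\top)$ is nonsingular. The set $\mathcal F$ consists of the linear functions on $\mathcal X$, and contains the constants.
* For some $f_0\in\mathcal F$, the error $\xi_i=Y_i-f_0(X_i)$ is independent of $X_i$. Its density $\phi$ is bounded, symmetric, and nonincreasing on $[0,\infty)$. Near the $p$-quantile $q_0$ of $|\xi_i|$, it is continuously differentiable, with $\phi'(q_0)<0$.
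* Each $A_i$ contains $V_i$ and has length at most $h$.

The numbers $h$ and $\varepsilon$ may depend on $n$. By *precise data* we mean $h=\varepsilon=0$. Our object of study is
$$\Lambda_n=-2\log lik_g(f_0).$$

We put $f_\theta(x)=f_0(x)+x^\top\theta$, index the bands by $\theta$, and write $L=\log n$. The letters $c,C$ denote positive constants that may change, and "w.h.p." means with probability tending to 1. Estimates are meant for sufficiently large $n$.

**Example 1.** In a *one-way layout*, $\mathcal X$ consists of the unit vectors $\mathbf e_1,\dots,\mathbf e_d$, so that each of $d$ groups has its own location. The case $d=1$ is the location problem, and $d=2$ is simple linear regression on a binary variable.

### 2.2. Counts in bands

Let $N(\theta,q)$ be the number of $V_i$ in $\overline B_{\theta,q}$, and let $\Delta(\theta,q)=N(\theta,q)-N(0,q)$. The following estimates are standard in the theory of [11].

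**Lemma 1.**

(a) *We have $\mathbb E\Delta(\theta,q)\le0$. For $q$ near $q_0$,*
$$-Cn|\theta|^2\le\mathbb E\Delta(\theta,q)\le-cn\min(|\theta|^2,1).$$

(b) *For $q_1>0$ and $0<r\le\infty$,*
$$\mathbb E\sup_{|\theta|\le r,\ |q-q_1|\le r}\big(\Delta(\theta,q)-\mathbb E\Delta(\theta,q)\big)^2\le Cn\min(r,1).$$

(c) *Uniformly over $\theta\in\mathbb R^d$ and $|q-q_0|\le n^{-1/3}$,*
$$\Delta(\theta,q)\le O_{\mathbb P}(n^{1/3})-cn\min(|\theta|^2,1).$$

(d) *There is $c_0>0$ with the following property. If a set $I$ of $m$ indices is chosen independently of the pairs $(X_i,\operatorname{sign}\xi_i)$, then with probability at least $1-Ce^{-cm}$,*
$$\#\{i\in I:\operatorname{sign}(\xi_i)X_i^\top\theta<-c_0|\theta|\}\ge c_0m\quad\text{for all }\theta\ne0.$$

**Proof.** Boundedness and nonsingularity give a $c_0$ such that $\mathbb P(|X_i^\top\theta|>c_0|\theta|)\ge4c_0$ for all $\theta\ne0$. Part (d) follows from symmetry and the Vapnik–Chervonenkis (VC) inequality for half-spaces. Part (a) follows from
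$$\mathbb E\Delta(\theta,q)=n\,\mathbb E\int_0^{|X_i^\top\theta|}\big(\phi(q+s)-\phi(q-s)\big)\,ds.$$

For a VC class with envelope $F$, the supremum of the centered sums has second moment at most $Cn\,\mathbb EF^2$ [20, Theorem 2.14.1]. The class in (b) has bounded VC index, and the indicator of $\{||\xi_i|-q_1|\le Cr\}$ is an envelope. This proves (b).

For (c), take half the constant of (a), and split the unit ball into dyadic shells with outer radii $2^kn^{-1/3}$, $k\ge0$. By (b), the probability that $\Delta+cn|\theta|^2$ exceeds $Kn^{1/3}$ on the $k$th shell is at most $C2^k/(K+c4^k)^2$. The sum over $k$ tends to 0 as $K\to\infty$. The region $|\theta|>1$ contributes a probability $O(1/n)$. □

### 2.3. Likelihood and weights

For $P$ with positive likelihood, let $w_i=P_{V^*}\{A_i\}/\hat P_{V^*}\{A_i\}$ and $w_0=n-\sum_{i=1}^nw_i\ge0$. With $D(w)=2(w-1-\log w)$, we have
$$\Lambda(P):=-2\log lik(P)=2w_0+\sum_{i=1}^nD(w_i).\tag{2}$$
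For arbitrary weights, we call the right-hand side their *cost*. Since $D(w)\ge(w-1)^2/\max(w,1)$, we have $|w-1|\le\sqrt{D(w)}+D(w)$. Hence weights of cost at most $K$ satisfy
$$\sum_{i\in I}|w_i-1|\le\sqrt{K\,\#I}+K\quad\text{for all }I\subseteq\{1,\dots,n\}.\tag{3}$$
Moreover, for every $P\in\mathcal P_\varepsilon$ and every band $B$,
$$\sum_{i:A_i\subseteq B}w_i-n\varepsilon\le nP(B)\le\sum_{i:A_i\cap B\ne\varnothing}w_i+w_0+n\varepsilon.\tag{4}$$

**Lemma 2.** *Let $h+\varepsilon\le n^{-1/2}$. Then w.h.p. all $P,f,q$ satisfying (1) and $\Lambda(P)\le L^{3/2}$ have $|q-q_0|\le Ln^{-1/2}$.*

**Proof.** The counts of all bands differ from their expectations by $O_{\mathbb P}(\sqrt n)$, uniformly. Use (1) with $f'=f_0$, together with (3), (4), and Lemma 1(a). Up to errors $O_{\mathbb P}(L^{3/4}n^{-1/2})$, we obtain
$$\mathbb P(|\xi_i|\le q-h)\le p\le\mathbb P(|\xi_i|\le q+h).$$
The result follows because $\phi(q_0)>0$. □

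The next lemma lets us ignore the normalization and the value of $p$ when constructing models.

**Lemma 3.** *Let the data be precise, and let $q$ be a possibly random width with $L^{1/8}\le\sqrt n\,(q_0-q)\le2L^{1/8}$. Let $\omega$ be a random measure with mass $w_i>0$ at $V_i$ and total mass $w_0$ elsewhere. Suppose that $w_0+\sum_i|w_i-1|=O_{\mathbb P}(\sqrt n)$, and that w.h.p.*
$$\omega(\overline B_{\theta,q})\le\omega(\overline B_{0,q})\quad\text{for all }\theta.\tag{5}$$
*Then $\Lambda_n\le2w_0+\sum_iD(w_i)+O_{\mathbb P}(L^{1/4})$.*

**Proof.** Put $B=\overline B_{0,q}$, $k=N(0,q)$, $\omega_1=\omega(B)$, and $\omega_2=\omega(B^c)$. W.h.p. the differences $np-k$, $np-\omega_1$, and $\omega_2-n(1-p)$ are positive and at most $CL^{1/8}\sqrt n$.

Define $nP$ by multiplying $\omega$ by $np/\omega_1>1$ on $B$, and by $n(1-p)/\omega_2<1$ on $B^c$. This preserves (5) and gives $P(B)=p$, so $f_0\in g(P)$. By Taylor expansion,
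$$\begin{aligned}\Lambda(P)&=-2\sum_i\log w_i+2k\log\frac{\omega_1}{np}+2(n-k)\log\frac{\omega_2}{n(1-p)}\\&=-2\sum_i\log w_i+2(\omega_1+\omega_2-n)+O(L^{1/4}).\end{aligned}$$
Since $\omega_1+\omega_2=w_0+\sum_iw_i$, the result follows. □

## 3. Random signs

When a band is shifted, it gains observations on one side and loses observations on the other. Recording these events in order gives a sequence of signs. For the original band to be optimal, the weighted gains must never exceed the weighted losses. In this section we determine the cost of this requirement.

### 3.1. Cost of a sequence of signs

For $s_1,\dots,s_m\in\{-1,1\}$, let
$$M(u)=\max_{0\le k\le m}\sum_{i\le k}(s_i-u).$$
The weights below are of the kind familiar from estimation under stochastic ordering [4].

**Lemma 4.**

(a) *If $K\ge0$ and positive weights satisfy $\sum_{i\le k}s_iw_i\le K$ for all $k$, then for all $u_1\in(0,1)$,*
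$$\sum_iD(w_i)\ge\int_0^{u_1}\frac{2M(u)}{1-u^2}\,du-2u_1K.$$

(b) *There are $w_0\ge0$ and $w_i>0$ with $s_i(w_i-1)\le0$ for all $i$, with $\sum_{i\le k}s_iw_i\le w_0$ for all $k$, and with*
$$2w_0+\sum_iD(w_i)=\int_0^1\frac{2M(u)}{1-u^2}\,du.$$

**Proof.** Consider the least concave majorant of the partial sums, whose linear pieces are called faces. Let $\mu_i$ be the positive part of its slope on $[i-1,i]$. For $u>0$, the set $\{i:\mu_i>u\}$ is an initial segment at which $M(u)$ is attained. For $s=\pm1$, the derivative of $\log(1+su)$ is $(s-u)/(1-u^2)$. Therefore, for $u_1\le1$,
$$\sum_i\log\big(1+s_i\min(\mu_i,u_1)\big)=\int_0^{u_1}\frac{M(u)}{1-u^2}\,du.\tag{6}$$

For (a), apply the inequality $D(w)/2\ge\log(1+y)-yw$ with $y=s_i\min(\mu_i,u_1)$, and note that
$$\sum_is_i\min(\mu_i,u_1)w_i=\int_0^{u_1}\sum_{i:\mu_i>u}s_iw_i\,du\le u_1K.$$

For (b), let $w_i=1/(1+s_i\mu_i)$ and $w_0=\frac12\#\{i:\mu_i=1\}$. The face of slope 1, if present, raises the weighted sum to $w_0$. On a face of slope $\mu\in(0,1)$ we have $s_iw_i=(s_i-\mu)/(1-\mu^2)$, so the partial sums within the face are nonpositive and end at 0. After the last face of positive slope, the weights are 1 and the further partial sums are nonpositive. Finally, $w_i-1=-\mu_is_iw_i$ implies $w_0+\sum_i(w_i-1)=0$, and (6) gives the cost. □

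**Example 2.** For the signs $(+,-,+,+,-)$, the faces have slopes $1$, $\frac13$, and $-1$. The weights are $(\frac12,\frac32,\frac34,\frac34,1)$, with $w_0=\frac12$, and the cost is $2\log\frac{64}{27}$.

### 3.2. Distribution of the cost

Let $\Pi_j^\sigma$, for $j\le d$ and $\sigma=\pm1$, be locally finite subsets of $\mathbb R$, identified with their counting measures. For $z\in\mathbb R$, define
$$U_z^{j,\sigma}(t,u)=(1-u)\,\Pi_j^\sigma(z,z+t]-(1+u)\,\Pi_j^{-\sigma}(z-t,z],$$
$$H_z(\tau_1,\tau_2)=\sum_{j,\sigma}\int_{e^{-\tau_2/2}}^{e^{-\tau_1/2}}\frac{2\sup_{t\ge0}U_z^{j,\sigma}(t,u)}{1-u^2}\,du,$$
with $H_z(\tau_1,\tau_2)=0$ when $\tau_2\le\tau_1$. As $t$ grows, the points enter $U_z^{j,\sigma}$ one at a time. Give the sign $+1$ to those on the right of $z$ and $-1$ to the others. The supremum over $t$ is then the function $M$ of this sequence. Later, $z$ will describe the width of the band.

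In the rest of this section, the $\Pi_j^\sigma$ are independent Poisson processes with constant rates $r_j>0$. For fixed $z$, we thus have $2d$ independent sequences of fair signs. Let $S_\ell$ denote a sum of $\ell$ fair signs.

We use the following result [1, Theorem 7], which develops ideas of [18]. Stop a random walk with continuous increment distribution at an independent geometric time with tail probabilities $\varrho^k$. Then the lengths and increments $(\ell,y)$ of the faces of its concave majorant form a Poisson process. The intensity at length $\ell$ is $\varrho^\ell/\ell$ times the distribution of the walk at time $\ell$.

For every walk, $M(u)$ is the sum of $(y-u\ell)_+$ over the faces. Add a small continuous perturbation to the signs, let it tend to 0, and then let $\varrho\uparrow1$. For fixed $z$, we obtain the equality in distribution, jointly in $\tau_1$ and $\tau_2$,
$$H_z(\tau_1,\tau_2)=\sum_{(\ell,y)\in\Xi}\gamma_{\tau_1,\tau_2}(\ell,y),\qquad\gamma_{\tau_1,\tau_2}(\ell,y)=\int_{e^{-\tau_2/2}}^{e^{-\tau_1/2}}\frac{2(y-u\ell)_+}{1-u^2}\,du.\tag{7}$$
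Here $\Xi$ is a Poisson process with intensity $\nu(\ell,y)=2d\,\ell^{-1}\mathbb P(S_\ell=y)$ on $\{1\le y\le\ell\}$. We also need the functions
$$\bar\gamma_\tau(\ell,y)=\gamma_{0,\infty}(\ell,y)\,\mathbf 1\{y\ge\ell e^{-\tau/2}\}\ \ge\ \gamma_{0,\tau}(\ell,y).$$
From now on, $b=20\log L$, and $\zeta$ is a standard normal variable.

**Lemma 5.** *Let $\psi$ be continuously differentiable on $[0,\infty)$, with $\psi(0)=0$, $|\psi(s)|\le Ce^{s/16}$, and $|\psi'(s)|\le CL^2e^{s/16}$. Uniformly over $0\le\tau_1\le\tau_2\le L$,*
$$\int\psi(\gamma_{\tau_1,\tau_2})\,d\nu=d(\tau_2-\tau_1)\,\mathbb E\psi(\zeta^2)+O(\log L).$$
*The same holds with $\bar\gamma_\tau$ in place of $\gamma_{0,\tau}$.*

**Proof.** Put $\zeta_\ell=S_\ell/\sqrt\ell$ and $\gamma=\gamma_{\tau_1,\tau_2}(\ell,S_\ell)$. The integral is $2d\sum_\ell\ell^{-1}\mathbb E\psi(\gamma)$. Expanding the integrand of (7) gives
$$\gamma_{0,\infty}(\ell,y)=\ell\sum_{k\ge1}\frac{(y/\ell)^{2k}}{k(2k-1)}\le\frac{2y^2}{\ell}.$$
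Thus $\gamma\le2\zeta_\ell^2$. Since $\mathbb Ee^{\zeta_\ell^2/4}\le\sqrt2$, the second moments of $\psi(\gamma)$ are bounded. In particular, the terms with $\log\ell$ within $b$ of $\tau_1$ or $\tau_2$ contribute $O(\log L)$.

If $\log\ell<\tau_1-b$, then $\gamma\le3L^{-10}|\zeta_\ell|$, so $\mathbb E|\psi(\gamma)|=O(L^{-8})$. If $\log\ell>\tau_2+b$, we use the Cauchy–Schwarz inequality and $\mathbb P(\gamma>0)\le\exp(-\ell e^{-\tau_2}/2)$. Both ranges contribute $o(1)$.

In the remaining range, the event $\zeta_\ell>L$ is negligible. On $0<\zeta_\ell\le L$ we have
$$\gamma=\big(\zeta_\ell-\sqrt\ell\,e^{-\tau_2/2}\big)_+^2\big(1+O(L^{-18})\big)=\zeta_\ell^2+O(L^{-9}).$$
The Berry–Esseen and Hoeffding inequalities give $|\mathbb P(\zeta_\ell>s)-\mathbb P(\zeta>s)|\le C\ell^{-1/4}e^{-s^2/4}$ for $s\ge0$. Since $\ell\ge L^{20}$, integration by parts yields $\mathbb E\psi(\gamma)=\frac12\mathbb E\psi(\zeta^2)+O(L^{-3})$. Summing over $\ell$ proves the first statement.

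The function $\bar\gamma_\tau$ satisfies the same bounds and the same approximation by $\zeta_\ell^2$, which proves the second. □

Taking $\psi(s)=1-e^{-\lambda s}$, we obtain, uniformly over $-\frac1{16}\le\lambda\le L^2$,
$$\log\mathbb Ee^{-\lambda H_z(\tau_1,\tau_2)}=-\kappa(\lambda)(\tau_2-\tau_1)+O(\log L),\qquad\kappa(\lambda)=d\Big(1-\frac1{\sqrt{1+2\lambda}}\Big).\tag{8}$$

Next we show that $H_z(\tau_1,\tau_2)$ depends essentially on the points at distances between $e^{\tau_1}$ and $e^{\tau_2}$ from $z$. Let $\Omega$ be the event that
$$\big|\Pi_j^\sigma(I)-r_j|I|\big|\le L^2\sqrt{1+|I|}\,\log(2+|I|)\tag{9}$$
for all $j,\sigma$ and all bounded intervals $I$ meeting $[-n,n]$. Bernstein's inequality and a union bound over the intervals with integer endpoints give $\mathbb P(\Omega^c)\le e^{-cL^2}$.

**Lemma 6.** *On $\Omega$, the following holds for $|z|,|z'|\le n^{2/3}$ and $0\le\tau_1\le\tau_2\le\frac23L$.*

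(a) *Restricting the suprema to $t\le\frac14e^{\tau_2+b}$ does not change $H_z(\tau_1,\tau_2)$.*

(b) *If $\tau_1\ge b$ and $|z-z'|\le e^{\tau_1-b}$, then $|H_z(\tau_1,\tau_2)-H_{z'}(\tau_1,\tau_2)|\le L^{-3}$.*

(c) *If $\tau_1\ge b$, deleting the points within distance $e^{\tau_1-b}$ of $z$ changes $H_z(\tau_1,\tau_2)$ by at most $L^{-3}$.*

**Proof.** By (9),
$$|U_z^{j,\sigma}(t,u)+2ur_jt|\le2L^2\sqrt{1+t}\,\log(2+t).$$
Hence $U_z^{j,\sigma}(t,u)<0$ when $u\ge e^{-\tau_2/2}$ and $t\ge\frac14e^{\tau_2+b}$. This proves (a).

Put $t_0=e^{\tau_1-b}$. In (b), the difference $U_z^{j,\sigma}-U_{z'}^{j,\sigma}$ consists of two differences between counts of intervals of length $|z-z'|$. It is therefore $O(L^3\sqrt{t_0})$ on the range of $t$ given by (a). In (c), each supremum changes by at most $\sup_{t\le2t_0}|U_z^{j,\sigma}(t,u)|$. This is also $O(L^3\sqrt{t_0})$, because $ut_0\le\sqrt{t_0}$. In both cases, integration over $u\le e^{-\tau_1/2}$ gives $O(L^{-7})$. □

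### 3.3. Minimization over the width

Let $v$ be the solution in $[0,1)$ of $(1-v)^2(2+v)=2/d$, and let $a=dv^3$. By the triple angle formula,
$$v=2\sin\Big(\frac13\arcsin\frac{d-1}d\Big),\qquad c_d=\frac d6+\frac a2.$$
For $d\ge2$, put $\lambda=(v^{-2}-1)/2$, so that $\kappa(\lambda)-\lambda a=1$. For $d=1$ we have $a=0$, and we put $\lambda=L^2$. In both cases,
$$\kappa(\lambda)-\lambda a=1+O(1/L).\tag{10}$$

Let $T=\frac12L$, $T'=\frac23L-2b$, and $\Gamma_n=H_0(T+2b,T')$. The upper bound below uses a truncated second moment argument, a standard method for logarithmically correlated fields (see for example [12]).

**Lemma 7.** *Let $J\subseteq[-L\sqrt n,L\sqrt n]$ be a nonrandom interval of length $\sqrt n$. Then*
$$\inf_{|z|\le L\sqrt n}H_z(2b,T')\ge aT+\Gamma_n-o_{\mathbb P}(\sqrt L),$$
$$\min_{z\in J\cap\mathbb Z}H_z(0,T')\le aT+\Gamma_n+o_{\mathbb P}(\sqrt L).$$
*Moreover, $(\Gamma_n-dL/6)/\sqrt{dL/2}$ converges in distribution to $\zeta$.*

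**Proof.** By (7) and Lemma 5, $\Gamma_n$ is a Poisson sum of nonnegative terms with mean $dL/6+O(\log L)$, variance $dL/2+O(\log L)$, and third cumulant $O(L)$. Expanding its characteristic function gives the last statement. By Lemma 6(b), w.h.p. $H_z(T+2b,T')$ is within $L^{-3}$ of $\Gamma_n$ for all $|z|\le L\sqrt n$. It remains to consider the scales below $T+2b$.

*Lower bound.* For $d=1$ there is nothing more to prove. For $d\ge2$, (8) and (10) give
$$\mathbb P\big(H_z(2b,T)\le aT-C\log L\big)\le\exp\big(-T-\lambda C\log L+O(\log L)\big).$$
For large $C$, the sum over the $O(Le^T)$ relevant integers $z$ tends to 0. Lemma 6(b) extends the bound to real $z$.

*First moment.* Fix $\delta>0$. Put $W=\delta\sqrt L$ and $T_1=T-KW$, where the constant $K$ is chosen below. Until that choice, the constants in $O(W)$ depend only on $d$. Let $W'=W$ if $d\ge2$, and $W'=0$ if $d=1$. Consider the events
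$$G_z=\{H_z(0,\tau)\le a\tau+W'\text{ for all }\tau\in[0,T_1]\}.$$
We claim that
$$\mathbb P(G_z)=\exp(-T_1+O(W)).\tag{11}$$
The upper bound follows from (8) and (10). For $d=1$, the event $G_z$ says that $\Xi$ has no point with $y>\ell e^{-T_1/2}$. The expected number of such points is at most
$$2\sum_\ell\ell^{-1}\min\big(\tfrac12,\exp(-\ell e^{-T_1}/2)\big)=T_1+O(1),$$
which gives the lower bound in this case.

For $d\ge2$, let $\bar H(\tau)=\sum_\Xi\bar\gamma_\tau$, so that $\bar H(\tau)\ge H_z(0,\tau)$. Let $\mathbb Q$ have density proportional to $e^{-\lambda\bar H(T_1)}$. Under $\mathbb Q$, the process $\Xi$ is Poisson with intensity $e^{-\lambda\bar\gamma_{T_1}}\nu$, and the nondecreasing process $\bar H$ has independent increments. By Lemma 5, for $\tau\le T_1$ the $k$th cumulant of $\bar H(\tau)$ is
$$\int\bar\gamma_\tau^k\,e^{-\lambda\bar\gamma_\tau}\,d\nu=d\,\tau\,\mathbb E\big(\zeta^{2k}e^{-\lambda\zeta^2}\big)+O(\log L).$$
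Thus the mean is $a\tau+O(\log L)$, and the variance is $3dv^5\tau+O(\log L)$. The increments over intervals of length at most 1 have fourth moments $O(\log^4L)$, so Lindeberg's condition holds.

By the invariance principle for triangular arrays [16], the centered and rescaled process converges to Brownian motion. Consequently, the event that $|\bar H(\tau)-a\tau|\le W$ for all $\tau\le T_1$ has $\mathbb Q$-probability at least some $c_\delta>0$. Changing the measure back gives
$$\mathbb P(G_z)\ge c_\delta\,e^{\lambda(aT_1-W)}\,\mathbb Ee^{-\lambda\bar H(T_1)}=\exp(-T_1-O(W)),$$
which proves (11).

*Second moment.* Let $z,z'$ be integers with $|z-z'|=e^\tau$, where $0\le\tau\le T_1$. On $G_z\cap G_{z'}$,
$$H_{z'}(0,\tau-b)+H_z(0,\tau-b)+H_z(\tau+2b,T_1)\le a(\tau+T_1)+2W'.$$
In the first two terms, restrict the suprema to $t\le e^\tau/4$. In the third, delete the points within distance $e^{\tau+b}$ of $z$. On $\Omega$, this changes the sum by at most $L^{-3}$.

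The three modified terms use disjoint parts of the line, so they are independent. The Laplace transforms of the first two have changed by at most $\mathbb P(\Omega^c)$, and the distribution of the third is unchanged. Since $\lambda(2W'+L^{-3})=O(W)$, Markov's inequality with (8) and (10) gives
$$\mathbb P(G_z\cap G_{z'})\le\exp(-T_1-\tau+O(W)).$$

Let $Z$ count the events $G_z$ that occur in a block of $\lceil e^{T_1}\rceil$ consecutive integers. Then
$$\mathbb EZ\ge e^{-O(W)},\qquad\mathbb EZ^2\le e^{O(W)}\Big(1+\sum_{1\le k\le e^{T_1}}\frac1k\Big)=e^{O(W)}.$$
Hence $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-K_0W}$, where $K_0$ depends only on $d$.

*Independent blocks.* Choose $K=K_0+2$. The interval $J$ has length $e^T$, so it contains at least $e^{(K_0+1)W}$ blocks at mutual distances greater than $e^{T_1+b}$. By Lemma 6(a), their events $\{Z>0\}$ agree on $\Omega$ with independent events. Therefore w.h.p. some $z\in J\cap\mathbb Z$ satisfies $H_z(0,T_1)\le aT+W$.

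Finally, cover $J$ by a grid of spacing $e^{T_1-b}$, which has $e^{O(W)}$ points. By (8) at the argument $-\frac1{16}$, a union bound, and Lemma 6(b), w.h.p.
$$\sup_{z\in J}H_z(T_1,T+2b)\le CW,$$
with $C$ independent of $\delta$. Since $\delta$ was arbitrary, the upper bound follows. □

## 4. Precise data

### 4.1. One-way layouts

**Theorem 1.** *In a one-way layout with $d$ groups and precise data, under the assumptions of Subsection 2.1,*
$$\frac{\Lambda_n-c_d\log n}{\sqrt{(d/2)\log n}}\longrightarrow\mathcal N(0,1)$$
*in distribution, where $c_d=\frac d6+4d\sin^3\big(\frac13\arcsin\frac{d-1}d\big)$.*

**Proof.** Let $m=n^{2/3}L$ and $r_j=\mathbb P(X_i=\mathbf e_j)\,\phi(q_0)$. Define $\hat U_z^{j,\sigma}$ and $\hat H_z$ from the sets
$$\hat\Pi_j^\sigma=\{n(\sigma\xi_i-q_0):X_i=\mathbf e_j,\ \sigma\xi_i>0\},$$
with all suprema restricted to $t\le m$. Throughout, $|z|\le L\sqrt n$ and $q=q_0+z/n$. For $t\le m$,
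$$\hat U_z^{j,\sigma}(t,0)=\Delta(\sigma t\mathbf e_j/n,\,q).\tag{12}$$
Thus the sign sequence $(j,\sigma)$ records the gains and losses when the band is shifted in direction $\sigma$ in group $j$. The $2d$ sequences involve disjoint sets of observations.

*Poisson approximation.* For an interval $I\subseteq[-2m,2m]$,
$$\mathbb E\hat\Pi_j^\sigma(I)=r_j|I|+O(|I|m/n)=r_j|I|+O\big(L^{3/2}\sqrt{|I|}\big).$$
Hence w.h.p. (9) holds for all these intervals, and the proof of Lemma 6 applies to $\hat H_z$.

Let $m_0=e^{T'+b}=n^{2/3}L^{-20}$, and restrict the point processes to $[-m_0,m_0]$. Replacing their total binomial count by a Poisson count changes their joint distribution by $O(m_0/n)$ in total variation. The resulting Poisson processes have squared Hellinger distance $O(m_0^3/n^2)=o(1)$ from those with constant rates $r_j$. We can therefore couple the data with the processes of Section 3 so that w.h.p. they agree on this interval. By Lemma 6(a), w.h.p.
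$$\hat H_z(\tau,T')=H_z(\tau,T')\quad\text{for all }z\text{ and all }\tau\in[0,T'].\tag{13}$$

The remaining scales satisfy
$$\sup_z\hat H_z(T',\infty)=O_{\mathbb P}(\log L).\tag{14}$$
Indeed, the range $u\le n^{-1/3}$ contributes $O_{\mathbb P}(1)$, by (12) and Lemma 1(c). For $\hat H_z(T',\frac23L)$, Lemma 6(b) reduces the claim to $z=0$. There, given the distances $t$ of the points from 0, the signs are independent. Each equals $+1$ with probability at most $\frac12$, because $\phi(q_0+t/n)\le\phi(q_0-t/n)$. Therefore
$$\mathbb E\hat H_0(T',\tfrac23L)\le\mathbb EH_0(T',\tfrac23L)=O(\log L).$$

*Lower bound.* Let $P$ satisfy (1) with $f=f_0$, and suppose that $\Lambda(P)\le L^{3/2}$. By Lemma 2, its width corresponds to some $|z|\le L\sqrt n$. By (2) and (3), every weight, including $w_0$, is $O(L^{3/2})$.

Apply (1) and (4) to the competitors $\theta=\sigma t\mathbf e_j/n$. Almost surely, for all $q$ and $t$, at most four observations lie on the boundaries of the two bands compared. Hence all weighted partial sums of the $2d$ sign sequences are at most $CL^{3/2}$. Lemma 4(a) with $u_1=e^{-b}$ gives $\Lambda(P)\ge\hat H_z(2b,T')-1$. Since $aT+\Gamma_n<L^{3/2}$ w.h.p., (13) and Lemma 7 imply
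$$\Lambda_n\ge aT+\Gamma_n-o_{\mathbb P}(\sqrt L).$$

*Upper bound.* Let $J=[-(L^{1/8}+1)\sqrt n,\,-L^{1/8}\sqrt n]$, and choose $z\in J\cap\mathbb Z$ minimizing $\hat H_z(0,T')$. Give each sequence $(j,\sigma)$ the weights of Lemma 4(b), placing its extra mass at the boundary point $(\mathbf e_j,f_0(\mathbf e_j)-\sigma q)$. Give all other observations weight 1.

The resulting measure $\omega$ satisfies (5) for shifts of one group by at most $m/n$. For larger shifts of one group, the unweighted counts satisfy (5) w.h.p., by Lemma 1(c). So does $\omega$, because it only adds mass inside $\overline B_{0,q}$ and only removes mass outside. Summing over the groups proves (5) for all $\theta$.

The cost is $\hat H_z(0,\infty)=O_{\mathbb P}(L)$, and only $O_{\mathbb P}(m)$ weights differ from 1. By (3), the total change of mass is $o_{\mathbb P}(\sqrt n)$. Lemmas 3 and 7, with (13) and (14), now give
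$$\Lambda_n\le aT+\Gamma_n+o_{\mathbb P}(\sqrt L).$$
The theorem follows from the limit distribution of $\Gamma_n$. □

**Corollary 1.** *In the situation of Theorem 1, let $\alpha\in(0,1)$, let $\Phi$ be the standard normal distribution function, and define $\beta_n$ by*
$$-2\log\beta_n=c_d\log n+\Phi^{-1}(1-\alpha)\sqrt{(d/2)\log n}.$$
*Then $\mathbb P(f_0\in\mathcal G_{>\beta_n})\to1-\alpha$.*

This cutoff point does not depend on $p$, on the error density, or on the group probabilities.

**Example 3.** We have $c_1=\frac16$, $c_2\approx0.375$, and $c_3\approx0.668$, while $c_d/d\to\frac23$. The constant is not proportional to $d$, because all groups share one width. With one group, the choice of width removes the leading cost of all scales below $\sqrt n$ observations. With many groups, it removes only a small fraction of this cost.

### 4.2. Linear models

**Theorem 2.** *With precise data, under the assumptions of Subsection 2.1,*
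$$\Lambda_n\ge\tfrac16\log n-O_{\mathbb P}\big(\sqrt{\log n}\big)\qquad\text{and}\qquad\Lambda_n=O_{\mathbb P}(\log n).$$
*In particular, $\mathbb P(f_0\in\mathcal G_{>\beta})\to0$ for every fixed $\beta\in(0,1)$.*

**Proof.** Let $f_0\in g(P)$. Since $\mathcal F$ contains the constants, 0 is an optimal location for the distribution of $Y_i-f_0(X_i)$ under $P$. The likelihood of this distribution for the sample $\xi_1,\dots,\xi_n$ is at least $lik(P)$. The lower bound therefore follows from Theorem 1 with $d=1$.

For the upper bound, let $q=q_0-L^{1/8}n^{-1/2}$ and $\rho_k=2^kL^2/n$. Let $k^*$ be the largest $k$ with $\rho_k\le q_0/2$. For $0\le k\le k^*$, put
$$I_k=\{i:q-\rho_k\le|\xi_i|\le q\}.$$
W.h.p. all these sets satisfy $cn\rho_k\le\#I_k\le Cn\rho_k$ and the conclusion of Lemma 1(d).

For $-1\le k<k^*$, let $\Delta_k\ge0$ be the supremum of $\Delta(\theta,q)$ over $|\theta|\le\rho_{k+1}/c_0$. Let $\Delta_{k^*}$ be the supremum over all $\theta$. By Lemma 1(a,b), $\mathbb E\Delta_k^2\le Cn\rho_k$.

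Starting from unit weights, add $\Delta_k/(c_0\#I_k)$ to each weight in $I_k$, for every $k\ge0$. Also put mass $\Delta_{-1}$ at each of the points $(x_j,f_0(x_j)\pm q)$, where $x_1,\dots,x_d\in\mathcal X$ form a basis. All added mass lies in $\overline B_{0,q}$.

If $0<|\theta|\le\rho_0/c_0$, the band $\overline B_{\theta,q}$ misses one of these boundary points. If $|\theta|>\rho_k/c_0$, it misses at least $c_0\#I_k$ observations of $I_k$, and thus added mass at least $\Delta_k$. Taking the largest such $k\le k^*$ proves (5).

The total added mass is at most $C\sum_k\Delta_k=O_{\mathbb P}(\sqrt n)$, and $w_0=O_{\mathbb P}(L)$. Since $D(w)\le(w-1)^2$ for $w\ge1$,
$$\sum_iD(w_i)\le C\sum_{k,l=0}^{k^*}2^{-|k-l|/2}\frac{\Delta_k}{\sqrt{n\rho_k}}\frac{\Delta_l}{\sqrt{n\rho_l}}\le C\sum_{k=0}^{k^*}\frac{\Delta_k^2}{n\rho_k}=O_{\mathbb P}(L).$$
Lemma 3 completes the proof. □

This failure of coverage does not affect the set of undominated functions of [6]. That set is, however, asymptotically much larger than a recalibrated region.

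**Proposition 1.** *With precise data, under the assumptions of Subsection 2.1, the following holds.*

(a) *If $K_n=-2\log\beta_n$ lies in $[1,L^{3/2}]$, then*
$$\sup\{|\theta|:f_\theta\in\mathcal G_{>\beta_n}\}=O_{\mathbb P}\big((K_n/n)^{1/3}\big).$$

(b) *For each fixed $\beta\in(0,1)$ there is $c>0$ such that w.h.p. all $f_\theta$ with $|\theta|\le cn^{-1/4}$ are undominated.*

**Proof.** In (a), let $f_\theta\in g(P)$ with width $q$ and $\Lambda(P)<K_n$. By Lemma 2, $|q-q_0|\le n^{-1/3}$. W.h.p. the symmetric difference of $\overline B_{\theta,q}$ and $\underline B_{0,q}$ then contains at most $Cn\min(1,|\theta|+n^{-1/3})$ observations, uniformly. By (1), (3), (4), and Lemma 1(c),
$$cn\min(|\theta|^2,1)\le O_{\mathbb P}(n^{1/3})+C\sqrt{K_n\,n\min(1,|\theta|+n^{-1/3})},$$
which proves (a).

For (b), the integers $\underline k,\overline k$ of [6, Corollary 2] satisfy $\overline k=np+O(\sqrt n)$ and $\overline k-\underline k\ge c_\beta\sqrt n$, with $c_\beta>0$. Let $\overline q$ be the smallest width of a band containing $\overline k$ observations. By [6, Subsection 3.3], $f_\theta$ is undominated if $N(\theta,\overline q)>\underline k$.

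As in Lemma 2, $\overline q=q_0+O_{\mathbb P}(n^{-1/2})$. Lemma 1(c) gives $N(0,\overline q)\ge\overline k-O_{\mathbb P}(n^{1/3})$. By Lemma 1(a,b), uniformly over $|\theta|\le cn^{-1/4}$,
$$N(\theta,\overline q)\ge\overline k-Cc^2\sqrt n-O_{\mathbb P}(n^{3/8}).$$
For small $c$, this exceeds $\underline k$ w.h.p. □

In particular, the regions of Corollary 1 have radius $O_{\mathbb P}((\log n/n)^{1/3})$.

## 5. Imprecise data

We now allow $h$ and $\varepsilon$ to be positive. We say that the responses are recorded on *randomly shifted grids* if each observed interval is the closed cell containing $Y_i$ in a grid of mesh $h$. The origins of the grids are uniformly distributed, independently of each other and of the precise data. For $h=0$, the responses are observed exactly. This design is a version of the varying category schemes suggested in [6, Subsection 4.2].

**Theorem 3.** *Under the assumptions of Subsection 2.1, the following holds.*

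(a) *If $n^{2/3}(h+\varepsilon)\to0$, then $lik_g(f_0)\to0$ in probability, whatever the coarsening mechanism.*

(b) *If $n^{2/3}(h+\varepsilon)\to\infty$ and the responses are recorded on randomly shifted grids, then $lik_g(f_0)=1$ w.h.p.*

*Thus, for each fixed $\beta\in(0,1)$, the coverage of $\mathcal G_{>\beta}$ tends to 0 in case (a) and to 1 in case (b).*

**Proof.** For (a), fix $K\ge1$ and a positive integer $l$. Let $t_k=n^{-1/3}\rho^k$ for $1\le k\le l$, where $\rho=\rho(n)\to0$ so slowly that
$$n(h+\varepsilon)+n^{1/4}L=o(\sqrt{nt_l}).$$
Define
$$Z_k=\frac{\#\{i:q_0<\xi_i<q_0+t_k\}-\#\{i:-q_0<\xi_i<-q_0+t_k\}}{\sqrt{2\phi(q_0)nt_k}}.$$
The means of these variables tend to 0, since $nt_k^3\to0$. Their variances tend to 1, and their correlations are $O(\sqrt\rho)$. By the central limit theorem, $Z_1,\dots,Z_l$ converge jointly to independent standard normal variables.

Suppose that $f_0\in g(P)$ with width $q$ and $\Lambda(P)<K$. By Lemma 2, $|q-q_0|\le Ln^{-1/2}$. Put
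$$I_k^+=\{i:q+h<\xi_i<q+t_k-h\},\qquad I_k^-=\{i:-q-h\le\xi_i\le-q+t_k+h\}.$$
Apply (1) and (4) to the competitor $f_0+t_k$, cancel the common weights, and use (3). This gives
$$\#I_k^+-\#I_k^-\le\sqrt{K(\#I_k^++\#I_k^-)}+2K+2n\varepsilon.$$

For each such $q$, the left-hand side has mean $O(nt_k^2+nh)$. The four endpoints differ from those defining $Z_k$ by at most $2Ln^{-1/2}$. By Bernstein's inequality, the centered counts of intervals of that length near $\pm q_0$ are uniformly $O_{\mathbb P}(n^{1/4}L)$. Also $\#I_k^++\#I_k^-=2\phi(q_0)nt_k(1+o_{\mathbb P}(1))$, uniformly in $q$. Consequently $Z_k\le\sqrt K+o_{\mathbb P}(1)$ for all $k\le l$, and
$$\limsup_{n\to\infty}\mathbb P(\Lambda_n<K)\le\Phi(\sqrt K)^l.$$
Letting $l\to\infty$ proves (a).

For (b), choose integers $m\le\sqrt n$ with $m/n^{1/3}\to\infty$ and $m=o(n(h+\varepsilon))$. Let $q$ be the $(\lceil np\rceil-m)$th smallest absolute error. Then $q=q_0+O_{\mathbb P}(n^{-1/2})$, and the next $2m$ absolute errors exceed $q$ by $O_{\mathbb P}(m/n)$.

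We select $m$ of these $2m$ observations. If $\varepsilon\ge h$, we take the first $m$; here $m\le n\varepsilon$. If $h>\varepsilon$, each observed interval extends from $Y_i$ toward $f_0(X_i)$ by an independent uniform fraction of $h$. Since $m/n=o(h)$, w.h.p. at least $m$ of the $2m$ intervals reach $\overline B_{0,q}$, and we take the first $m$ of those. In both cases, the selection is independent of the pairs $(X_i,\operatorname{sign}\xi_i)$.

Put $V_i'=(X_i,f_0(X_i)+q\operatorname{sign}\xi_i)$ for the selected observations, and $V_i'=V_i$ for the others. Let $P$ be the empirical distribution of the pairs $(V_i',A_i)$. Then $P\in\mathcal P_\varepsilon$ and $lik(P)=1$. Moreover,
$$nP(\overline B_{0,q})=\lceil np\rceil,\qquad nP(\underline B_{0,q})\le np.$$
By Lemma 1(d), w.h.p. every band $\overline B_{\theta,q}$ with $\theta\ne0$ misses at least $c_0m$ of the moved points. By Lemma 1(c), w.h.p. all these bands satisfy
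$$nP(\overline B_{\theta,q})\le N(\theta,q)+(1-c_0)m\le\lceil np\rceil+O_{\mathbb P}(n^{1/3})-c_0m<np.$$
Hence $f_0\in g(P)$. □

Part (b) includes the case $h=0$. For exactly observed data, allowing incorrect observations with a probability $\varepsilon$ such that $n^{2/3}\varepsilon\to\infty$ is therefore enough to restore coverage.

## 6. Conclusion

We applied the likelihood methodology underlying LIR to the regression function itself. In the linear models considered, precise data and a fixed cutoff point lead to a region that asymptotically misses the true function. Coverage can be restored by lowering the cutoff point with $n$, by allowing an error probability $\varepsilon$ of larger order than $n^{-2/3}$, or by recording the responses on randomly shifted grids with a mesh of larger order than $n^{-2/3}$. For one-way layouts, the cutoff point giving a prescribed asymptotic level is explicit.

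For general designs, we determined the order of $\Lambda_n$ but not its leading constant. We also did not treat the critical case in which $h+\varepsilon$ is of order $n^{-2/3}$. Finally, the limit in Theorem 1 is on the scale of $\log n$, and we make no claim about the accuracy of Corollary 1 at moderate sample sizes.
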